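# A Square-Root Law for Measuring Class Speciation with Inexact Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

The class-conditional entropy shows when a diffusion model commits to a class, but it has to be measured with learned denoisers. We determine the worst-case dimension dependence of this measurement, up to logarithmic factors, for a binary partition of arbitrary bounded data in $\mathbb R^d$. Suppose that we know the class prior and have labeled samples, together with denoisers for the two classes and for their union whose time-integrated $L^2$ error is at most $c\varepsilon^4$. Then the whole entropy curve down to a given noise level can be estimated within $\varepsilon$ using $\widetilde O((1+\sqrt{\mathcal I})/\varepsilon^2)$ denoiser calls. Here $\mathcal I=\widetilde O(d)$ is the mutual information between a clean sample and its noisy version. With the two class denoisers alone, at sufficient accuracy, the Jensen–Shannon divergence between the classes can be tested up to a universal constant factor at the same square-root cost. Conversely, at any fixed positive denoiser error, every estimator needs $\Omega(\sqrt d)$ calls in the worst case. Estimators that evaluate noised samples on a data-independent schedule need $\Omega(d)$.

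## 1 Introduction

Diffusion models choose the class of a sample within a limited range of noise levels. This event is called speciation, and it has been studied through symmetry breaking, free-entropy comparisons and critical windows (Raya & Ambrogioni, 2023; Biroli et al., 2024; Li & Chen, 2024; Achilli et al., 2026). Handke et al. (2026) proposed to observe it through the entropy of a class variable given the noisy state. They estimate this entropy for binary partitions by comparing two denoisers along a fixed grid of noise levels, and they note that prediction errors can distort the result.

This leaves open whether the entropy can be measured reliably for general data, and at what cost. The difficulty is that class information can arrive in bursts that occupy a fraction $1/d$ of the trajectory. Between bursts, the class denoisers differ by less than their own errors. A burst in which the denoiser moves to a new mode and stays there can be located by bisection. A burst in which it leans toward a wrong mode and then returns leaves no trace on a coarse grid, although it also contributes to the entropy production. We show that bursts of the second kind need not be found, because a reweighting transfers their contribution to bursts of the first kind.

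Our contributions, all for bounded data with access to labeled samples, are as follows.

1. Given denoisers for two classes and their union, we estimate the entropy curve to any fixed additive accuracy with $\widetilde O(\sqrt d)$ calls (Theorem 1). The tolerated integrated denoiser error does not depend on $d$. No smoothness, separation or log-concavity is assumed.
2. Given only the two denoisers used by Handke et al., we test their balanced-prior statistic up to a constant factor at the same square-root cost (Theorem 2).
3. We prove that $\sqrt d$ is optimal at every fixed positive denoiser error, and that fixed schedules are quadratically worse (Theorem 3).

## 2 Related Work

**Information theory.** The relation between mutual information and denoising error (Guo et al., 2005) underlies the diffusion-based information estimators of Kong et al. (2023, 2024) and Franzese et al. (2024). These estimators integrate over noise levels that do not adapt to the individual trajectory, as does that of Handke et al. (2026). Chewi et al. (2025) reduce density estimation to score estimation. Khilar (2026) measures commitment by restarting the sampler and classifying its outputs. We know of no earlier guarantee for measuring class information on general data with a number of inexact denoiser calls that is sublinear in $d$.

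**Query complexity.** The cost of *sampling* is much better studied. Benton et al. (2024) give nearly $d$-linear upper bounds, Xun & Price (2026) give lower bounds, and further results appear in arXiv:2612.31494 and arXiv:2612.27482. Our lower bound borrows two devices from this literature: codebook distributions, and oracles that omit codewords of small posterior weight (arXiv:2612.31494). Our problem differs because the estimator already holds data samples and may even know their law. What must be hidden is the dependence of the label on the data.

**Adaptive estimation.** The gain from adaptive randomized quadrature has a classical precedent for monotone functions (Novak, 1992). Our choice of a reference point is an instance of Lepski's (1990) method. The new ingredient is the combination of this reference point with a weight of conditional mean one. The weight is built so that its variance is controlled wherever bisection stops.

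## 3 Preliminaries

### 3.1 Diffusion Models

Let $X\in\mathbb R^d$ satisfy $|X|\le R$, and let $Z\in\{0,1\}$ be a label that takes both values with positive probability. We index noise by the signal-to-noise ratio $s$, which equals $\alpha_t^2/\sigma_t^2$ for the kernel $\mathcal N(\alpha_tx,\sigma_t^2\mathrm I_d)$. After rescaling, every such process becomes
$$Y_s=sX+W_s,$$
where $W$ is an independent Brownian motion. Let $\mathcal F_s$ be the filtration of $Y$, and let $\mathcal G_s=\mathcal F_s\vee\sigma(Z)$. The posterior and the denoisers are
$$\gamma_z(s)=\mathbb P(Z=z\mid\mathcal F_s),\qquad m_z(s)=\mathbb E[X\mid\mathcal F_s,Z=z],\qquad m(s)=\mathbb E[X\mid\mathcal F_s].$$
They depend on the path only through $Y_s$. We allow a context $V$, such as a base prompt, that is given to every denoiser and included in every conditioning. It is suppressed in the notation.

We use the standard filtering equations (Fujisaki et al., 1972). The processes $B=Y-\int m\,ds$ and $B^Z=Y-\int m_Z\,ds$ are Brownian motions for $\mathcal F$ and $\mathcal G$, respectively. For bounded $\phi=\phi(X,Z)$,
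$$d\,\mathbb E[\phi\mid\mathcal F_s]=\operatorname{Cov}(\phi,X\mid\mathcal F_s)\cdot dB_s.\tag{1}$$

### 3.2 Information Theory

Our target is the class information $J(s)=H(Z)-H(Z\mid Y_s)$, in nats. For a known prior it determines the class-conditional entropy. For balanced priors it is the Jensen–Shannon divergence between the two noisy classes. Define
$$\Theta=\gamma_0\gamma_1|m_0-m_1|^2=\mathbb E\big[|m_Z-m|^2\mid\mathcal F_s\big]=|m_0-m|\,|m_1-m|.\tag{2}$$
By (1), $d\langle\gamma_1\rangle=\gamma_0\gamma_1\Theta\,ds$. Itô's formula for the binary entropy function $h$ gives the entropy-production identity and a bound on future production:
$$J(s)=\tfrac12\,\mathbb E\int_0^s\Theta\,du,\qquad \mathbb E\Big[\int_s^\infty\Theta\,du\,\Big|\,\mathcal F_s\Big]\le2h(\gamma_1(s)).\tag{3}$$

Little entropy is produced while the class is nearly decided. For $0<w\le\frac12$,
$$\mathbb E\int_0^\infty\Theta\,\mathbf 1\{\min_z\gamma_z<w\}\,du\le2h(w).\tag{4}$$
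To see this, apply Itô's formula to the $C^1$ function that equals $h(x)-h'(w)x$ on $[0,w]$, is constant on $[w,1-w]$, and is symmetric about $\frac12$. Its values lie in $[0,h(w)]$.

Finally, fix a largest signal-to-noise ratio $S$ and put
$$\mathcal I=I(X;Y_S)\le\tfrac d2\log(1+R^2S/d).$$
The denoising error is nonincreasing in $s$, and its integral over $[0,S]$ is $2\mathcal I$ (Guo et al., 2005). Hence
$$\mathbb E|X-m_Z(s)|^2\le\mathbb E|X-m(s)|^2\le2\mathcal I/s\qquad(0<s\le S).\tag{5}$$

## 4 Theoretical Analysis

We describe the access model and the estimator, and then state the upper and lower bounds. Proofs are in Appendices A and B. The letters $c$ and $C$ denote positive universal constants.

### 4.1 Problem Setup: Measurement with Learned Denoisers

An estimator receives independent labeled samples $(X,Z)$. It may evaluate learned denoisers $\hat m_0,\hat m_1,\hat m$ at pairs $(s,y)$ of its choice, and each evaluation is one *call*. The denoisers are arbitrary Borel maps with integrated error
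$$\eta^2=\mathbb E\int_0^S\big(|\hat m_Z-m_Z|^2+|\hat m-m|^2\big)\,ds.$$
The second term is omitted when $\hat m$ is not used. This is the error that appears in Girsanov bounds for sampling. Each conditional model has to be accurate only on its own class. We project all outputs onto the ball of radius $R$, which does not increase $\eta$.

The error is essential to the problem. With three exact denoisers one could read off $\gamma_1=|m_0-m|/|m_0-m_1|$ wherever $m_0\ne m_1$. Theorem 3 shows that no such shortcut survives a fixed positive error.

### 4.2 The Adaptive Estimator

For an accuracy parameter $\varepsilon\in(0,\frac12]$ and a large universal integer $C_0$, set
$$L=\Big\lceil\log_2\frac{2+R^2S}{\varepsilon}\Big\rceil,\qquad K=C_0L,\qquad t_l=2^{-l}S,\qquad\theta_l=\sqrt{K/t_l}\qquad(0\le l\le L).$$
One *run* takes one labeled sample and simulates its path $Y$ at the times that are needed. It has three steps.

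**Step 1: bisection.** Draw $U$ uniformly from $[0,S]$. The cells of level $l$ are the intervals $[x,x+t_l)$ with $x\in U+t_l\mathbb Z$ that meet $[0,S]$. Attach to such a cell the times $a=x-t_l$ and $b=x+2t_l$. Call the cell *quiet* if
$$[a,b]\subset[0,S]\qquad\text{and}\qquad|\hat m_Z(b)-\hat m_Z(a)|\le\theta_l.$$
Starting at level $0$, bisect every cell that is not quiet, stopping at level $L$. The cells that remain unsplit are the *leaves*.

**Step 2: anchor.** For a time $u$, let $a_l$ and $b_l$ be the times attached to the level-$l$ cell containing $u$. For each level with $a_l\ge0$ and each $z\in\{0,1\}$, form the candidate $i=(l,z)$ and set
$$p_i=\hat m_z(a_l),\qquad\bar y_l=\frac{Y_u-Y_{a_l}}{u-a_l}.$$
For a candidate $i'=(l',z')$ with $l'\ge l$, let $e_{ii'}$ be the unit vector along $p_{i'}-p_i$, or zero if the two points coincide. *Accept* $i$ if
$$e_{ii'}\cdot(\bar y_{l'}-p_i)\le4\theta_{l'}\qquad\text{for all such }i'.$$
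The anchor $p(u)$ is the accepted $p_i$ of smallest level, with ties broken toward $z=0$. If no candidate is accepted, then $p(u)=0$. Given $U$, the anchor is $\mathcal F_u$-measurable, since it uses neither the label nor the future.

**Step 3: quadrature.** For a weight $\lambda(u)\in[0,1]$ specified below, let
$$A=\lambda\,(\hat m_Z-p),\qquad\psi=A\cdot(X-p).$$
Draw $K$ independent uniform times $u_{\Gamma,1},\dots,u_{\Gamma,K}$ in each leaf $\Gamma$, and output
$$T(s)=\sum_\Gamma\frac{|\Gamma|}{K}\sum_{k=1}^K\psi(u_{\Gamma,k})\,\mathbf 1\{0\le u_{\Gamma,k}\le s\},\qquad s\le S.$$

To see why this works, suppose that the denoisers are exact and take $\lambda=\Theta/(\Theta+|m-p|^2)$. For any $\mathcal F_u$-measurable anchor, (2) gives
$$\mathbb E[\psi\mid\mathcal F_u]=\lambda\,\mathbb E\big[|m_Z-p|^2\mid\mathcal F_u\big]=\Theta,\qquad\mathbb E\big[|A|^2\mid\mathcal F_u\big]\le\Theta.$$
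Thus $T/2$ is unbiased for $J$. The particular anchor of Step 2 also ensures that $\psi^2\le CK|A|^2/|\Gamma|$ on each leaf $\Gamma$, up to a negligible event. This holds even if the leaf contains an undetected burst. The quadrature variance is therefore at most a constant times $\mathbb E\int\Theta\le2\log2$.

### 4.3 The Entropy Curve

With learned denoisers we need a stable version of (2). Let $M=C_1\varepsilon^{-3}$ for a large universal $C_1$. With the convention $0/0=0$, put
$$\Phi(x,y)=\min\{\sqrt{xy},\sqrt M x,\sqrt M y\},\qquad\hat F=\Phi\big(|\hat m_0-\hat m|,|\hat m_1-\hat m|\big),\qquad\lambda=\frac{\hat F^2}{\hat F^2+|\hat m-p|^2}.\tag{6}$$

**Theorem 1.** *Let $|X|\le R$, $\varepsilon\in(0,\frac12]$ and $\eta\le c\varepsilon^4$. Independent runs with the weight (6) yield a function $\hat J$ such that*
$$\mathbb P\Big(\sup_{0\le s\le S}|\hat J(s)-J(s)|\le\varepsilon\Big)\ge0.9.$$
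*The procedure uses at most $CL^2/\varepsilon^2$ labeled samples. The expected number of calls to $\hat m_0,\hat m_1,\hat m$ is at most*
$$CL^5\,(1+\sqrt{\mathcal I})/\varepsilon^2.$$

The procedure does not need to know $\mathcal I$. It is therefore automatically cheaper at high noise and on data of low intrinsic dimension.

**Corollary (many classes).** *Let $2^D$ classes form the leaves of a complete binary tree, with a denoiser for the sub-mixture at every node. Suppose that $\eta\le c(\varepsilon/D)^4$, where $\eta^2$ is averaged over the $D$ binary decisions on the path to a random class. Then the full class information can be estimated as in Theorem 1, with $\varepsilon/D$ in place of $\varepsilon$ in the costs.*

*Proof.* Write the class as bits $Z_1,\dots,Z_D$ and draw $j$ uniformly from $\{1,\dots,D\}$. Apply Theorem 1 with label $Z_j$ and context $V=(j,Z_1,\dots,Z_{j-1})$. By the chain rule, the full class information equals $D\cdot I(Z_j;Y_s\mid V)$. ∎

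### 4.4 Partitions with Only Two Denoisers

Handke et al. compare two distributions under balanced priors, such as two prompts, or one class and the unconditional law. No denoiser for the balanced mixture is then available. In this setting we use
$$\lambda=\frac{|\hat m_0-\hat m_1|^2}{2\,(|\hat m_0-p|^2+|\hat m_1-p|^2)}.\tag{7}$$

**Theorem 2.** *There is a universal constant $C_*$ with the following property. Let $|X|\le R$, let the priors be balanced, and let $s\le S$, $0<\delta\le c$ and $\eta^2\le\delta$. Runs with the weight (7) and $\varepsilon=\delta$ distinguish*
$$J(s)\le\delta\qquad\text{from}\qquad J(s)\ge C_*\delta$$
*with probability at least $0.9$. The test uses at most $C/\delta$ labeled samples and, in expectation, at most $CL^3(1+\sqrt{\mathcal I})/\delta$ calls to $\hat m_0$ and $\hat m_1$.*

For the two-component Gaussian mixtures of Handke et al., $J$ is comparable to $\min(1,de^{-2t})$ in variance-preserving time $t$. A constant factor in $J$ then amounts to an $O(1)$ shift in the onset of speciation.

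### 4.5 Optimality

Call an estimator *non-adaptive* if every call is made at a point $(s,sX_i+\sqrt s\,\xi)$. Here $X_i$ is one of its samples, $(s,i)$ is chosen independently of the instance and the samples, and $\xi$ is a standard Gaussian independent of all of these. Different calls may share noise. This covers Monte Carlo integration over a fixed distribution of noise levels, as well as fixed-grid posterior updates along exact trajectories.

**Theorem 3.** *Fix $\eta_0>0$ and let $d$ be large. Consider an estimator that uses at most $e^{\lfloor\sqrt d\rfloor/50}$ labeled samples and may call all three denoisers. Suppose that it estimates $J(1)$ within $\frac14$, with probability at least $\frac23$, whenever $|X|^2\le2d$ and $\eta\le\eta_0$. Then on some such instance it makes at least $c(\eta_0)\sqrt d$ calls in expectation. If it is non-adaptive, it makes at least $c(\eta_0)\,d$ calls in expectation.*

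The proof shows that it is already hard to distinguish $J(1)=0$ from $J(1)>\frac12$. Both upper bounds are therefore optimal in $d$ up to logarithmic factors.

## 5 Limitations and Future Work

Our estimators need labeled samples, whereas the algorithm of Handke et al. generates its own trajectories. The accuracy assumption is independent of dimension, but it concerns the total error and not the error per coordinate, so large trained models may violate it. Additive accuracy uses the union denoiser. We do not know whether it can be reached at square-root cost from two denoisers, or for many classes without denoisers for a hierarchy.

We have not optimized the powers of $L$ and $\varepsilon$, and we report no experiments. The lower bounds are worst-case statements and do not imply that fixed grids fail on natural images.

## 6 Conclusion

For a binary partition of bounded data, the entropic signature of speciation can be measured from labeled samples and three inexact denoisers. Up to logarithmic factors, the cost is the square root of the information that the noisy state carries about the data. This rate is optimal in the worst case, and it cannot be reached by evaluating noised samples on a schedule fixed in advance.

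## Appendix A: Analysis of the Estimator

We adjoin the independent shift $U$ to $\mathcal F_0$ and $\mathcal G_0$. Time integrals without limits are over $[0,S]$.

### A.1 The Number of Calls

Let $\Omega$ be the event that $|\hat m_Z(b)-m_Z(b)|\le\theta_l$ for every $l\le L$ and every $b\in(U+t_l\mathbb Z)\cap[0,S]$.

**Lemma 1.** *We have $\mathbb P(\Omega^c)\le\eta^2$. If $\eta\le1$, then one run makes at most $CL^3(1+\sqrt{\mathcal I})$ calls in expectation.*

*Proof.* The level-$l$ grid is uniformly shifted, so
$$\mathbb E\sum_{b\in(U+t_l\mathbb Z)\cap[0,S]}t_l\,|\hat m_Z(b)-m_Z(b)|^2\le\eta^2.\tag{8}$$
Markov's inequality gives $\mathbb P(\Omega^c)\le(L+1)\eta^2/K\le\eta^2$.

Fix $l$ and let $j=1+\lceil\sqrt{\mathcal I}\rceil$. All but at most $j+6$ cells of level $l$ satisfy $[a,b]\subset[jt_l,S]$. These intervals split into three families, each without overlaps. Since $m_Z$ is a $\mathcal G$-martingale, (5) gives
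$$\mathbb E\sum|m_Z(b)-m_Z(a)|^2\le\frac{6\mathcal I}{jt_l},$$
where the sum runs over those cells. By (8) and Markov's inequality, the expected number of them that are not quiet is at most $3(6\mathcal I/j+2\eta^2)/K$.

Summing over levels, the expected number of examined cells is at most $CL(1+\sqrt{\mathcal I})$. Each leaf has $K$ quadrature times, and each time needs $O(L)$ calls. ∎

### A.2 The Anchor and the Quadrature Error

The next lemma says that a direction known at time $u$ is resolved to precision about $t^{-1/2}$ by time $u+t$.

**Lemma 2.** *Let $e$ be $\mathcal G_u$-measurable with $|e|\le1$, and let $b\ge u+t$. Then*
$$\mathbb P\Big(|e\cdot(X-m_Z(b))|>\sqrt{K/t}\Big)\le2\exp(-K/8).$$

*Proof.* Let $\xi=e\cdot(W_{u+t}-W_u)/t$. Given $\mathcal G_u$, it is a centered Gaussian with variance at most $1/t$. The variable $e\cdot X+\xi=e\cdot(Y_{u+t}-Y_u)/t$ is $\mathcal G_b$-measurable, so
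$$e\cdot(X-m_Z(b))=\mathbb E[\xi\mid\mathcal G_b]-\xi.$$
By the Cauchy–Schwarz and Jensen inequalities, the moment generating function of the right side at $\tau$ is at most $\exp(2\tau^2/t)$. Chernoff's bound completes the proof. ∎

**Lemma 3.** *Let $A$ be any $\mathcal G$-progressive process with $|A|\le2R$. Define $\psi=A\cdot(X-p)$ and $T$ as in Step 3. For every $s\le S$, the variables*
$$N_1=\mathbf 1_\Omega\Big(T(s)-\int_0^s\psi\,du\Big),\qquad N_2=\int_0^sA\cdot(X-m_Z)\,du$$
*have mean zero and satisfy*
$$\mathbb EN_1^2\le121\,\mathbb E\int|A|^2+\varepsilon^2,\qquad\mathbb EN_2^2\le4\,\mathbb E\int|A|^2.$$

*Proof.* We have $(X-m_Z)\,du=dB^Z-dW$. Here $B^Z$ is a Brownian motion for $\mathcal G$, and $W$ is one for $\mathcal G\vee\sigma(X)$. Two applications of the Itô isometry prove the claims about $N_2$.

For $N_1$, fix $u$ and $U$. Note that $b_l-u\ge t_l$, that $t_l\le u-a_l<2t_l$, and that $a_l$ increases with $l$. Consider the list consisting of all vectors $e_{ii'}$ and the direction of $A(u)$. Outside an event of probability at most $CL^3\exp(-K/8)$, the following two statements hold.

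- **(a)** $|e\cdot(X-m_Z(b_l))|\le\theta_l$ for every listed $e$ and every $l$. This follows from Lemma 2.
- **(b)** $|e_{ii'}\cdot(\bar y_{l'}-X)|\le\theta_{l'}$ for every pair $i,i'$, where $l'$ is the level of $i'$. Indeed, $e_{ii'}$ is $\mathcal F_{a_{l'}}$-measurable, so this inner product is conditionally a centered Gaussian with variance at most $1/t_{l'}$.

Assume (a), (b) and $\Omega$, and let $l$ be the level of the leaf containing $u$. We claim that
$$|\psi(u)|\le11\,\theta_l\,|A(u)|.\tag{9}$$
If $l=L$, this follows from $|X-p|\le2R\le\theta_L$. Otherwise the leaf is quiet, and $i=(l,Z)$ is a candidate. Combining (a), $\Omega$ and quietness gives
$$|e\cdot(X-p_i)|\le3\theta_l\qquad\text{for every listed }e.\tag{10}$$
By (b) and (10), we have $e_{ii'}\cdot(\bar y_{l'}-p_i)\le\theta_{l'}+3\theta_l\le4\theta_{l'}$ whenever $l'\ge l$. So $i$ is accepted.

The anchor is therefore $p_k$ for an accepted candidate $k$ of level at most $l$. Using the acceptance of $k$, and then (b) and (10), we obtain
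$$|p_i-p_k|=e_{ki}\cdot(\bar y_l-p_k)-e_{ki}\cdot(\bar y_l-p_i)\le8\theta_l.$$
Together with (10) for the direction of $A(u)$, this proves (9).

Now condition on $(X,Z,Y,U)$, which determines $\Omega$ and the leaves. Then $T(s)$ has mean $\int_0^s\psi$ and variance at most
$$\sum_\Gamma\frac{|\Gamma|}{K}\int_{\Gamma\cap[0,S]}\psi^2.$$
Apply (9) with $|\Gamma|\theta_l^2=K$, and use $|\psi|\le4R^2$ on the exceptional event. This gives
$$\mathbb EN_1^2\le121\,\mathbb E\int|A|^2+CR^4S^2L^3\exp(-K/8).$$
The last term is at most $\varepsilon^2$ when $C_0$ is large. ∎

### A.3 The Effect of Denoiser Errors

In this subsection we use the weight (6). Define
$$\chi=\mathbf 1\{\min_z\gamma_z\ge1/M\},\qquad G^2=\Theta+|m-p|^2,\qquad\omega=\frac{|m_Z-p|^2}{G^2},$$
with $\omega=1$ if $G=0$. Because the anchor is $\mathcal F_u$-measurable, (2) gives $\mathbb E[\omega\mid\mathcal F_u]=1$. In particular, $\omega\le1/\gamma_Z$.

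**Lemma 4.** *Let $\rho^2=M^2\eta^2+h(1/M)$, and assume $\rho\le1$. Then*
$$\mathbb E\int|A|^2\le C,\qquad\mathbb E\int\big|A\cdot(m_Z-p)-\chi\Theta\omega\big|\le C\rho.$$

*Proof.* Put
$$r=|\hat m-m|+\Big(\sum_z\gamma_z|\hat m_z-m_z|^2\Big)^{1/2},$$
so that $\mathbb E\int r^2\le2\eta^2$. We first show that
$$|\hat F-\sqrt\Theta|\le2Mr+(1-\chi)\sqrt\Theta.\tag{11}$$

Suppose that $\chi=1$. The lengths $|m_0-m|=\gamma_1|m_0-m_1|$ and $|m_1-m|=\gamma_0|m_0-m_1|$ are then within a factor $M$ of each other, so $\Phi$ maps them to $\sqrt\Theta$. Their learned versions differ from them by at most $\sqrt M\,r$. Since $\Phi$ is $\sqrt M$-Lipschitz in each argument, (11) follows.

Suppose instead that $\chi=0$, say with $\gamma_1<1/M$. Then $\gamma_0\ge\frac12$, and
$$0\le\hat F\le\sqrt M\big(\gamma_1|m_0-m_1|+\sqrt2\,r\big)\le\sqrt{2\Theta}+2Mr.$$
This also implies (11).

Let $\nu=3Mr+(1-\chi)\sqrt\Theta$. By (4), $\mathbb E\int\nu^2\le C\rho^2$. With $\hat G^2=\hat F^2+|\hat m-p|^2$, we have
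$$|\hat G-G|\le\nu,\qquad\lambda\hat G^2=\hat F^2,\qquad\lambda\hat G\le\hat F\le\sqrt\Theta+\nu.$$
Consequently, $\lambda G\le\sqrt\Theta+2\nu$ and
$$|\lambda G^2-\Theta|\le\lambda\nu(G+\hat G)+|\hat F^2-\Theta|\le C\nu(\sqrt\Theta+\nu).$$
Since $A\cdot(m_Z-p)=\lambda G^2\omega+\lambda(\hat m_Z-m_Z)\cdot(m_Z-p)$, it follows that
$$\mathbb E\big[|A\cdot(m_Z-p)-\Theta\omega|\,\big|\,\mathcal F_u\big]\le|\lambda G^2-\Theta|+\lambda Gr\le C\nu(\sqrt\Theta+\nu).$$
Similarly,
$$\mathbb E\big[|A|^2\mid\mathcal F_u\big]\le\lambda^2(G+r)^2\le(\sqrt\Theta+3\nu)^2.$$
Integrate both bounds, using $\mathbb E\int\Theta\le2\log2$ and the Cauchy–Schwarz inequality. By (4), replacing $\Theta\omega$ with $\chi\Theta\omega$ costs at most $2h(1/M)$. ∎

### A.4 Proof of Theorem 1

Fix $s$ and let $Q=\int_0^s\chi\Theta\omega\,du$. By (3) and (4), $|\mathbb EQ-2J(s)|\le2h(1/M)$.

Next we bound the second moment of $Q$. The inequality $\omega\le1/\gamma_Z$, Bayes' rule and (3) give
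$$\mathbb E\Big[\int_u^s\Theta\omega\,\Big|\,\mathcal G_u\Big]\le\frac{1}{\gamma_Z(u)}\,\mathbb E\Big[\int_u^s\Theta\,\Big|\,\mathcal F_u\Big]\le\frac{2h(\gamma_Z(u))}{\gamma_Z(u)}.$$
Since $h(x)\le x(1+\log(1/x))$, the right side is at most $2(1+\log M)$ when $\chi(u)=1$. Writing $Q^2$ as twice an ordered double integral gives
$$\mathbb EQ^2\le4(1+\log M)\,\mathbb EQ\le C\log M.$$

On $\Omega$ we have
$$T(s)=Q+N_1+N_2+N_3,\qquad N_3=\int_0^s\big(A\cdot(m_Z-p)-\chi\Theta\omega\big)\,du.$$
By Lemmas 3 and 4, $N_1$ and $N_2$ are centered with bounded variance, and $\mathbb E|N_3|\le C\rho$.

Average $T(s)/2$ over $N=\lceil C_2\varepsilon^{-2}\log M\rceil$ independent runs. Choose $C_1$ large, then $C_2$ large, and then the constant $c$ in $\eta\le c\varepsilon^4$ small. This makes $\rho/\varepsilon$ and $N\eta^2$ smaller than any prescribed universal constant. By Lemma 1, $\Omega$ holds in all runs except with probability $N\eta^2$. Apply Chebyshev's inequality to the averages of $Q$, $N_1$ and $N_2$, and Markov's inequality to the average of $N_3$. The result is within $\varepsilon/2$ of $J(s)$ with probability at least $0.9$.

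For uniformity in $s$, note that $0\le J'\le R^2/2$. A grid of spacing $\varepsilon/R^2$ in $[0,S]$ has at most $2^L$ points. The median of $CL$ independent averages is within $\varepsilon/2$ of $J$ at all of them with probability at least $0.9$. Extend it to a step function $\hat J$. There are $O(NL)=O(L^2/\varepsilon^2)$ runs in total, and Lemma 1 gives the number of calls. ∎

### A.5 Proof of Theorem 2

Make $N=\lceil c_1/\delta\rceil$ runs, where $c_1$ is a small universal constant and $\delta\le c_1$. Then $N\eta^2\le N\delta\le2c_1$. Write $\Delta=m_0-m_1$ and $\hat\Delta=\hat m_0-\hat m_1$, and define
$$\omega'=\frac{|\hat m_Z-p|^2}{|\hat m_0-p|^2+|\hat m_1-p|^2},\qquad q=\lambda|\hat m_Z-p|^2=\tfrac12\omega'|\hat\Delta|^2,$$
with $\omega'=\frac12$ if the denominator vanishes. Since $\lambda\le1$, we have $|A|^2\le q$. Let $\mathcal E$ and $\mathcal T$ be the sums over all runs of $\int_0^sq\,du$ and of $T(s)$.

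**The statistic $\mathcal T$ tracks $\mathcal E$.** We have
$$\psi=q+A\cdot(X-m_Z)+A\cdot(m_Z-\hat m_Z).$$
With probability at least $1-Cc_1$, the event $\Omega$ holds in every run, and the integrated squared errors of $\hat m_Z$ sum to at most $1$. The last term of $\psi$ then contributes at most $\mathcal E/4+1$ in absolute value.

For $\beta=1,2,4,\dots$, process the runs in order, and set $A$ to zero once the accumulated integral of $q$ exceeds $\beta$. Let $\Xi_\beta$ be the sum of $N_1+N_2$ over the runs for this modified $A$. By Lemma 3, applied conditionally on the earlier runs, the summands are martingale differences and $\mathbb E\Xi_\beta^2\le C\beta$.

For a large universal $\beta_0$, Chebyshev's inequality and a sum over $\beta$ give $|\Xi_\beta|\le\beta/8+\beta_0$ for all $\beta$, with probability at least $0.99$. For the smallest $\beta\ge\mathcal E$ the modification has no effect. Hence
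$$|\mathcal T-\mathcal E|\le\mathcal E/2+\beta_0+2.\tag{12}$$

**The energy $\mathcal E$ tracks $NJ(s)$.** In one run, let $\zeta$ be the smaller of $s$ and the exit time of $\gamma_1$ from $(\frac14,\frac34)$. Put $v=\mathbb E(\gamma_1(\zeta)-\frac12)^2$. Then $\mathbb P(\zeta<s)\le16v$, and so
$$v\le\mathbb E\big(\gamma_1(s)-\tfrac12\big)^2\le5v.$$
We also have $\log2-h(x)\asymp(x-\frac12)^2$ and $d\langle\gamma_1\rangle=(\gamma_0\gamma_1)^2|\Delta|^2du$. Therefore
$$J(s)\asymp v\asymp\mathbb E\int_0^\zeta|\Delta|^2,\qquad\mathbb E\int_0^\zeta|\hat\Delta-\Delta|^2\le C\eta^2.\tag{13}$$
The second bound holds because both posteriors exceed $\frac14$ before $\zeta$.

Suppose that $J(s)\le\delta$. By (13), with probability at least $1-Cc_1$, every run has $\zeta=s$ and $\mathcal E\le1$. Then (12) gives $\mathcal T\le\beta_0+4$.

Suppose that $J(s)\ge C_*\delta$, and let $Q'=\int_0^\zeta\omega'|\Delta|^2$. Before $\zeta$ we have $\mathbb E[\omega'\mid\mathcal F_u]\ge\frac14$, so $\mathbb EQ'\ge cJ(s)$. Before $\zeta$ we also have
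$$\mathbb E\Big[\int_u^\zeta|\Delta|^2\,\Big|\,\mathcal G_u\Big]\le4\,\mathbb E\Big[\int_u^\zeta|\Delta|^2\,\Big|\,\mathcal F_u\Big]\le C,$$
and hence $\mathbb EQ'^2\le C\,\mathbb EQ'$. By Chebyshev's inequality, the sum of $Q'$ over the runs is at least $c\,c_1C_*$, except with probability $C/(c_1C_*)$.

Finally,
$$q\ge\tfrac14\omega'|\Delta|^2-\tfrac12|\hat\Delta-\Delta|^2.$$
By (13), the error term, integrated up to $\zeta$ and summed over the runs, is at most $1$ with probability $1-Cc_1$. For large $C_*$ we obtain $\mathcal E\ge4\beta_0+20$, and (12) gives $\mathcal T\ge\beta_0+8$.

The test compares $\mathcal T$ with $\beta_0+6$. Choosing $c_1$ small and then $C_*$ large makes its error probability at most $0.1$. Lemma 1 gives the cost. ∎

## Appendix B: Proof of the Lower Bounds

### B.1 A Single Code Block

For large $n$, there are $\Lambda=\lceil e^{n/20}\rceil$ vectors $x_k\in\{\pm1\}^n$ whose pairwise inner products are at most $n/2$. Indeed, by Hoeffding's inequality a random pair violates this bound with probability at most $e^{-n/8}$.

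Observe a uniformly random codeword at signal-to-noise ratio $v$. Let $\pi_k(v)$ be the posterior weights and $\mu(v)$ the posterior mean. By (1),
$$d\langle\pi_k\rangle=\pi_k^2|x_k-\mu|^2dv,\qquad\sum_k\mathbb E\langle\pi_k\rangle_v\le\mathbb E\sum_k\pi_k(v)^2\le1.\tag{14}$$
Fix a small $w>0$. Call the block *active* if $v\ge1/40$ and $w^2\le\max_k\pi_k\le1-w$. Label the codewords with independent fair bits $f(k)$, and let $\Theta$ be the quantity (2) for this label.

**Lemma 5.** *As $n\to\infty$,*
$$\int_0^\infty\mathbb P(\text{active at }v)\,dv\le\frac4{w^6n},\qquad\mathbb E_f\,\mathbb E\int_0^\infty\Theta\,\mathbf 1\{\text{not active}\}\,dv\le2h(w)+w+o(1).$$

*Proof.* In an active block, the heaviest codeword satisfies
$$|x_k-\mu|\ge\frac{(x_k-\mu)\cdot x_k}{\sqrt n}\ge\frac{(1-\pi_k)\sqrt n}2\ge\frac{w\sqrt n}2.$$
Thus $d\langle\pi_k\rangle\ge(w^6n/4)\,dv$, and (14) gives the first bound.

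For the second bound, states with $\min_z\gamma_z<w$ contribute at most $2h(w)$, by (4). These include all states with $\max_k\pi_k>1-w$. In all other states, $\Theta\,dv\le(2/w)\,d\langle\gamma_1\rangle$. The law of the observations does not depend on $f$, and
$$\frac{d\langle\gamma_1\rangle}{dv}=\Big|\sum_k\big(f(k)-\tfrac12\big)\pi_k(x_k-\mu)\Big|^2.$$
The average of the right side over $f$ is $\frac14\sum_k d\langle\pi_k\rangle/dv$. The remaining contribution is therefore at most
$$\frac1{2w}\Big(\sum_k\mathbb E\int_0^\infty\mathbf 1\{\pi_k<w^2\}\,d\langle\pi_k\rangle+\mathbb E\sum_k\pi_k(1/40)^2\Big).\tag{15}$$

For the first sum in (15), apply Itô's formula to the convex function that equals $x^2$ on $[0,w^2]$ and $2w^2x-w^4$ beyond. This function lies between $0$ and $2w^2x$, so the sum is at most $2w^2$.

The second term in (15) is the expected posterior weight of the true codeword at $v=1/40$. Write
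$$\pi_k=\frac{\ell_k}{\Lambda\bar\ell},\qquad\ell_k=\exp(x_k\cdot y-vn/2),$$
where $y$ is the observation and $\bar\ell$ is the average of the $\ell_k$. Since $\bar\ell$ is the density of the observation relative to pure noise, $\mathbb P(\bar\ell<e^{-n/80})\le e^{-n/80}$. For the true codeword, $\mathbb E\ell_k=e^{n/40}$. The term is thus at most
$$e^{-n/80}+e^{n/40+n/80}/\Lambda\le2e^{-n/80}.\qquad∎$$

### B.2 Hiding the Label among Many Blocks

**The instances.** Take $D=n=\lfloor\sqrt d\rfloor$, and draw scales $r_1,\dots,r_D$ independently and uniformly from $[1,2]$. Let $X$ consist of $D$ independent uniform codewords, with block $j$ multiplied by $\sqrt{r_j}$, and pad it with zeros. Then $|X|^2\le2d$.

At level $s$, block $j$ is equivalent to an unscaled block at level $r_js$. This rescaling preserves time integrals of $\Theta$. No block is active when $s<1/80$, so Lemma 5 gives, for every $s$,
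$$\mathbb E_{r_j}\mathbb P(\text{block }j\text{ is active at }s)\le\pi_*:=\frac{320}{w^6n}.\tag{16}$$
Let $\kappa=\lceil D\pi_*/w\rceil$, which is bounded in terms of $w$ alone.

- In the *null instance*, $Z$ is an independent fair bit and all three denoisers equal $m$. Thus $\eta=0$ and $J\equiv0$.
- In the *alternative instance*, we draw a uniform index $j$ and a random labeling $f$, and $Z$ is the label of the codeword in block $j$. We set $\hat m=m$. We set $\hat m_z=m_z$ at inputs where block $j$ and at most $\kappa$ other blocks are active, and $\hat m_z=m$ at all other inputs.

**The alternative is admissible.** Its squared error is the expected integral of $\Theta$ over the inputs at which we substituted $m$. Now $\Theta$ depends only on block $j$, which is independent of the other blocks and their scales. By (16) and Markov's inequality, more than $\kappa$ other blocks are active with probability at most $w$. Lemma 5 therefore gives
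$$\mathbb E\eta^2\le2h(w)+w+2w\log2+o(1),$$
where the expectation is over the random instance. Choose $w=w(\eta_0)$ so that the right side is at most $\eta_0^2/100$ for large $d$.

Distinct codewords have squared distance at least $n$. At $s=1$, nearest-neighbor decoding of block $j$ thus fails with probability at most $\Lambda e^{-n/8}=o(1)$. Also, $H(Z)\to\log2$ in probability over $f$. By Fano's and Markov's inequalities, with probability at least $0.98$ the alternative has both $\eta\le\eta_0$ and $J(1)>\frac12$.

**The two instances are hard to distinguish.** Run the estimator on both, with the same scales, data points and internal randomness. Suppose that it uses $N$ samples. Unless two of them share their codeword in block $j$, the alternative labels are independent fair bits. We can therefore couple the labels so that they agree except with probability $N^2/\Lambda=o(1)$, with $j$ independent of the null run.

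Say that a call *exposes* a block if that block and at most $\kappa$ others are active at the input of the call. One call exposes at most $\kappa+1$ blocks, and the two runs agree until block $j$ is exposed. If $\bar q$ is the expected number of calls in the null run, then the outputs differ with probability at most
$$(\kappa+1)\,\bar q/D+o(1).$$

On the other hand, the null output is at most $\frac14$ with probability at least $\frac23$. The alternative output exceeds $\frac14$ with probability at least $0.98\cdot\frac23$. So the outputs differ with probability at least $0.3$, which forces $\bar q\ge c(\eta_0)\sqrt d$. This is an average over the scales, so it holds for some null instance.

### B.3 Non-adaptive Estimators

Use the same construction with one block, so that $D=1$ and $n=d$. In the null run, each call of a non-adaptive estimator is a draw from the noisy data law at a level that is independent of $r_1$. By (16), the call exposes the block with probability at most $\pi_*=320/(w^6d)$. The coupling above now gives $0.3\le\bar q\,\pi_*+o(1)$, and hence $\bar q\ge c(\eta_0)\,d$. This completes the proof of Theorem 3. ∎
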